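# The Marginal Factorization of Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wong proved that two directed acyclic graphs (DAGs) are equivalent exactly when they have the same intrinsic factorization. We extend this theorem to networks with hidden variables. Two such networks are equivalent if they generate the same observed distributions, so inequality constraints count as well as equality constraints. The result covers every network in which each observed variable has at most one hidden parent, and more generally every network that has this form on each clique. Two reduction rules bring such a network to a reduced form in polynomial time. We prove that two networks are equivalent if and only if their reduced forms, with the hidden variables treated as ordinary nodes, have the same intrinsic factorization. As an application, we identify the compelled edges and the compelled hidden causes.

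## 1. INTRODUCTION

A Bayesian network writes a joint distribution as a product of conditional distributions. Expressing each conditional as a quotient of marginals and canceling gives the *intrinsic factorization*. Wu and Wong [1] showed that this expression is a complete invariant for equivalence of DAGs. Its exponents carry the same information as Studený's standard imset [2].

When some variables are hidden, the basic question is whether two networks generate the same distributions on the observed variables. Existing extensions of the algebraic characterization answer other questions. Hu and Evans [3] characterize equality of conditional independence models for maximal ancestral graphs. Johnson and Semnani [4] give a sufficient condition for covariance equivalence of cyclic linear models. Hidden variables also impose further equalities [5] and inequalities, such as the instrumental inequality [6]. Even the full list of equality constraints does not determine the model.

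Equality of the observed models was studied by Evans [7], who gave sufficient conditions, necessary conditions and an analysis of three observed variables. He later studied equivalence to networks without hidden variables [8]. Ansanelli, Wolfe and Spekkens [9] give a complete classification for three observed variables and a partial one for four. To our knowledge, no complete graphical or algebraic criterion for arbitrarily many variables is known even for *quasi-Markovian* networks [10], in which each observed variable has at most one hidden parent.

We give such a criterion for a larger class, the *locally quasi-Markovian* networks. The criterion is equality of intrinsic factorizations after a polynomial-time reduction. It holds for every choice of finite state spaces, and without hidden variables it is the theorem of Wu and Wong. We do not settle equivalence outside this class.

Section 2 gives the definitions. Section 3 proves the characterization, Section 4 applies it to compelled edges and hidden causes, and Section 5 concludes.

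## 2. BACKGROUND

Let $V$ be a set of $n$ observed variables. Each has a fixed finite state space containing $0$ and $1$.

**Definition 1.** A *network* $G$ consists of a DAG on $V$ and a family of *hidden sets* $F\subseteq V$, each of size at least two and none contained in another. Its *full DAG* $\bar G$ has, for each hidden set $F$, one additional root $h_F$ whose children are the members of $F$.

The *model* $M(G)$ consists of the marginals on $V$ of all distributions that factorize according to $\bar G$. The hidden variables may have any finite numbers of states, and zero probabilities are allowed. Networks $G$ and $H$ are *equivalent* if $M(G)=M(H)$.

Every DAG with unrestricted hidden variables can be put in this form without changing its observed model [7], and finite hidden state spaces lose no generality [11]. Whenever an operation produces a hidden set that has fewer than two elements or lies inside another, we discard it. This does not affect the model.

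Equivalently, $M(G)$ consists of the laws of solutions of systems
$$X_v=f_v\big(X_{pa(v)},\,(h_F)_{F\ni v},\,\varepsilon_v\big),\qquad v\in V, \tag{1}$$
in which all $h_F$ and $\varepsilon_v$ are independent. Here $pa(v)$ denotes the *observed* parents of $v$. The remaining arguments of $f_v$ are the *noises* of $v$. Every vertex counts as a descendant of itself.

Distinct vertices $a,b$ are *siblings*, written $a\leftrightarrow b$, if they lie in a common hidden set. The set $N[a]$ consists of $a$ and its siblings. Two vertices are *adjacent* if they are siblings or are joined by an arrow. An arrow between siblings is a *bow*, and any other arrow is *plain*.

We say that $w$ *points to* $y$ if $w\to y$ or $w\leftrightarrow y$. A vertex $y$ is a *collider between $w$ and $r$* if $w,r$ are distinct and nonadjacent and both point to $y$.

**Definition 2.** A network is *locally quasi-Markovian* (LQM) if it satisfies:

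- **(L1)** if $a\leftrightarrow u\leftrightarrow b$ and $a,b$ are adjacent, then $a\leftrightarrow b$;
- **(L2)** every set of two or more pairwise siblings lies in a hidden set.

Equivalently, the subnetwork induced on each set of pairwise adjacent vertices is quasi-Markovian.

The class contains all quasi-Markovian networks, with no restriction on their arrows. These include ordinary DAGs and the instrumental, Bell and Verma networks. It also contains all networks without three pairwise adjacent vertices, so a variable may have many hidden parents. It excludes, for example, the triangle with hidden sets $ab$, $bc$, $ac$.

**Example 1.** The following LQM networks have observed variables $a,b,c$.

| Network | Arrows | Hidden sets |
|---|---|---|
| $G_1$ | $a\to b,\ b\to c$ | $bc$ |
| $G_2$ | $c\to b,\ b\to a$ | $ab$ |
| $G_3$ | $b\to a,\ b\to c$ | $ab,\ bc$ |
| $G_4$ | $b\to c$ | $ab,\ bc$ |

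They have the same adjacencies, and none imposes an equality constraint. Nevertheless, they form three equivalence classes.

## 3. AN ALGEBRAIC CHARACTERIZATION OF EQUIVALENT NETWORKS

### 3.1. Characterizations without Hidden Variables

We use three known results about fully observed DAGs. A *v-structure* is a configuration $w\to y\leftarrow r$ with no arrow between $w$ and $r$. An arrow $a\to b$ is *covered* if the parents of $b$ are exactly $a$ and the parents of $a$.

**Theorem 1** (Verma and Pearl [12]). *Two DAGs are equivalent if and only if they have the same skeleton and v-structures.*

**Theorem 2** (Chickering [13]). *Two DAGs are equivalent if and only if a sequence of reversals of covered arrows takes one to the other.*

For a DAG $\mathcal D$, its intrinsic factorization is the formal expression
$$\Phi(\mathcal D)=\prod_v\frac{p(\{v\}\cup pa_{\mathcal D}(v))}{p(pa_{\mathcal D}(v))},$$
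with $p(\emptyset)=1$ and identical factors canceled.

**Theorem 3** (Wu and Wong [1]; see also [2, Corollary 7.1]). *Two DAGs are equivalent if and only if they have the same intrinsic factorization.*

Theorem 3 cannot be applied directly to full DAGs. The networks $G_1$ and $G_4$ will turn out to be equivalent, although they have different numbers of hidden variables. We must first remove the structure that cannot be observed.

### 3.2. Reduced Networks

All networks from now on are LQM. If $a\ne b$ and $N[a]\subseteq N[b]$, then $a\leftrightarrow b$, and by (L2) every hidden set containing $a$ contains $b$. The equation of $b$ can therefore reproduce the value of $a$ once it has the values of the parents of $a$.

**Definition 3.** Let $K(b)$ be the smallest set that contains $b$ and $pa(b)$ and that contains every $a$ satisfying
$$N[a]\subseteq N[b]\quad\text{and}\quad pa(a)\subseteq K(b). \tag{2}$$
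Write $a\preceq b$ when (2) holds. We say that $b$ *computes* $a$ if $a\preceq b$ and $a$ is not a descendant of $b$.

Thus $K(b)=pa(b)\cup\{a:a\preceq b\}$. If $a\preceq b$, minimality gives $K(a)\subseteq K(b)$, so $\preceq$ is a preorder. If $b$ computes $a$, every parent of $a$ is a parent of $b$ or is computed by $b$.

**Lemma 1.**

(a) *If $c\preceq d$, every directed path from $d$ to $c$ consists of bows.*

(b) *Suppose that $a\leftrightarrow b$ and $a\not\preceq b$. There is a path of bows $y_1\to\dots\to y_k=a$, with $k\ge1$, such that all $y_i$ are siblings of $b$ and $y_1,\dots,y_{k-1}$ are not parents of $b$. It can be chosen so that, for some vertex $w$, either*

- *(I) $y_1$ is a collider between $w$ and $b$, or*
- *(II) $b\to w\to y_1$, with both arrows plain.*

*Proof.* (a) Move backward along the path. If a vertex is $\preceq d$, its predecessor lies in $K(d)$. The predecessor is not a parent of $d$, so it too is $\preceq d$. Hence the path lies in $N[d]$. Its first arrow is a bow, and the others are bows by (L1).

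(b) Induct on $a$ in a topological order. If $N[a]\not\subseteq N[b]$, take $w\in N[a]\setminus N[b]$. By (L1), $w$ is not adjacent to $b$, so (I) holds with $k=1$.

Otherwise $a$ has a parent $x\notin K(b)$. In particular, $x$ is neither $b$ nor a parent of $b$. If $x$ is not adjacent to $b$, then (I) holds with $w=x$. If $x\leftrightarrow b$, then $x\not\preceq b$, and we extend the path for $x$ by the arrow $x\to a$, which is a bow by (L1). In the remaining case $b\to x$ is plain. Then $x\to a$ is plain by (L1), and (II) holds. ∎

We call $(w;y_1,\dots,y_k)$ an *obstruction* to $a\preceq b$. If $a$ is not a descendant of $b$, the obstruction has type I.

**Definition 4.** There are two reduction rules.

- **Pruning.** If $a\to b$ and $a\preceq b$, delete this arrow.
- **Splitting.** Let $C\subseteq V$, and let $D$ be the set of vertices outside $C$ that have a sibling in $C$. Suppose that $D\ne\emptyset$ and that every vertex of $D$ computes every vertex of $C$. Add all arrows from $C\cup pa(C)$ to $D$, and replace each hidden set $F$ by $F\cap C$ and $F\setminus C$.

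A network is *pruned* if the first rule does not apply, and *reduced* if neither applies.

The ideas behind these rules are known. Pruning reverses the edge-adding rule of Henson, Lal and Pusey [14]. Splitting is a form of Evans's rule [7], extensions of which appear in [9]. Representatives with as little confounding as possible are also familiar for ancestral graphs [15]. Our task is to prove that these rules, together with Theorem 3, account for all equivalences in the class.

**Lemma 2.** *Both rules preserve the model and the LQM property. Every sequence of reductions terminates.*

*Proof.* Suppose first that $a\neq b$, $N[a]\subseteq N[b]$ and $pa(a)\subseteq pa(b)$. Move $\varepsilon_a$ into a hidden parent of $a$. Then the equation of $b$ can evaluate $f_a$, so adding $a\to b$ does not enlarge the model. Proceeding in topological order, we may therefore add an arrow to $b$ from any vertex that it computes, after adding those from the computed ancestors of that vertex.

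After pruning $a\to b$, the vertex $b$ still computes $a$, because membership of a proper ancestor of $a$ in $K(b)$ does not depend on this arrow. So pruning preserves the model.

For splitting, no vertex of $D$ is an ancestor of a vertex of $C$. The first paragraph therefore applies to each vertex of $D$ in turn, and the new arrows preserve both acyclicity and the model. Dividing the hidden sets cannot enlarge the model. We show that it does not shrink it.

Take a system (1) for the network with the new arrows and the undivided hidden sets. Let $\Lambda$ collect the hidden variables with a child in $C$. Each of their hidden sets contains $D$ and lies in $C\cup D$. For a configuration $x$ of $V$, let $E_x$ be the event that $x$ satisfies the equations of $C$, and let $E'_x$ be the event that it satisfies the other equations. The event $E_x$ involves only $\Lambda$, $\varepsilon_C$ and the coordinates $x_{C\cup pa(C)}$.

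For each value of these coordinates, draw a fresh copy of $\Lambda$ from its conditional law given $E_x$, using any law if $E_x$ is null. Put these copies into one hidden variable with children $D$. Let the vertices of $D$ use the copy indexed by $X_{C\cup pa(C)}$ in place of $\Lambda$. This is a system for the split network. It gives $x$ probability $\Pr(E_x)\Pr(E'_x\mid E_x)$, as the original system does.

Neither rule changes adjacency, and pruning does not change siblings. Splitting removes exactly the sibling pairs between $C$ and its complement, so (L1) and (L2) persist. Finally, each split decreases the number of sibling pairs, and each pruning decreases the number of arrows. ∎

**Definition 5.** Reduce $G$ in any order to a reduced network $R$. The *intrinsic factorization* of $G$ is $\Phi(G)=\Phi(\bar R)$, with each hidden variable named by its hidden set.

We will show that this expression does not depend on the order of reductions.

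**Example 2.** The networks $G_1,G_2,G_3$ are reduced. Splitting $C=\{a\}$ turns $G_4$ into $G_1$. With $g=h_{ab}$ and $h=h_{bc}$,
$$\Phi(G_1)=\Phi(G_4)=\frac{p(a)\,p(h)\,p(abh)\,p(bch)}{p(ah)\,p(bh)},\qquad
\Phi(G_2)=\frac{p(c)\,p(g)\,p(bcg)\,p(abg)}{p(cg)\,p(bg)},$$
$$\Phi(G_3)=\frac{p(g)\,p(h)\,p(bgh)\,p(abg)\,p(bch)}{p(gh)\,p(bg)\,p(bh)}.$$

### 3.3. Features Determined by the Model

For $W\subseteq V$, the induced network $G[W]$ keeps the arrows within $W$ and has hidden sets $F\cap W$. A distribution belongs to $M(G[W])$ exactly when its extension by the constant $0$ outside $W$ belongs to $M(G)$. To see this, substitute the constants into (1). Hence equivalent networks have equivalent induced subnetworks; compare [7, 16].

**Lemma 3.** *Equivalent networks have the same adjacencies and colliders.*

*Proof.* Two vertices are adjacent exactly when their induced network can make them equal to a common fair bit.

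Let $w,r$ be nonadjacent, and restrict to $\{w,y,r\}$. If $y$ is a collider, we can make $X_w,X_r$ independent fair bits and put $X_y=X_w\oplus X_r$. Otherwise one of the two, say $r$, does not point to $y$. Then $(X_w,X_y)$ is independent of the noises of $r$, so $X_w$ and $X_r$ are always independent given $X_y$. ∎

Example 1 shows that we need more invariants. Call $Z\subseteq V\setminus\{w,r\}$ a *relay* for $(w,r)$ if it contains a collider between $w$ and $r$ from which every vertex of $Z$ is reachable by a directed path inside $Z$.

Let $\alpha,\beta$ be independent bits with arbitrary biases, and let $\varphi$ be any Boolean function. A network with such a relay can generate
$$X_w=\alpha,\qquad X_r=\beta,\qquad X_z=\varphi(\alpha,\beta)\quad(z\in Z). \tag{3}$$
The collider reads each bit through an arrow or a hidden variable, and the other vertices of $Z$ copy its output.

Part (b) of the next lemma rests on the argument behind the instrumental inequality [6]. The last step of part (c) is an e-separation bound of the kind introduced in [16].

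**Lemma 4.** *Let $G$ and $H$ be equivalent, and let $Z$ be a relay for $(w,r)$ in $G$.*

(a) *In every topological order of $H$, the first vertex of $Z$ is a collider between $w$ and $r$.*

(b) *If $r$ has a parent in $Z$ in $G$, it has one in $H$.*

(c) *Let $a\notin Z\cup\{w,r\}$, with $r\to a$ in $G$ but not in $H$. If $a$ has no sibling in $Z\cup\{w,r\}$ in $H$, then $a$ has no parent in $Z$ in $H$.*

*Proof.* In each part, restrict both networks to the vertices named.

(a) Take (3) with fair bits and $\varphi=\alpha\oplus\beta$, and take a system for $H$ that generates it. Let $z$ be the first vertex of $Z$. In the equations of $w$ and $r$, replace every variable of $Z$ by $X_z$. This leaves the solution unchanged almost surely.

We obtain an acyclic system on $\{w,z,r\}$ in which $w,r$ are nonadjacent and point to $z$ only if they do so in $H$. Since $X_w,X_r$ are dependent given $X_z$, the proof of Lemma 3 shows that $z$ is a collider.

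(b) In $G$, the vertex $r$ is a descendant of the collider of the relay, so it points to that collider through a hidden variable. Store $\beta$ in this variable. Then $G$ generates, with fair bits,
$$X_w=\alpha,\qquad X_z=\alpha\oplus\beta\quad(z\in Z),\qquad X_r=\beta(1-X_z)=\alpha\beta .$$
Suppose that $r$ has no parent in $Z$ in $H$. In a system for $H$ that generates this distribution, $X_r$ is a function of its noises.

Let $w^0$ be the output of $f_w$ when its observed arguments are set to $0$. It is independent of $X_r$. On the event $X_r=1$, which has positive probability, we have $X_Z=0$ and $X_w=1$. Hence $w^0=1$ almost surely. This contradicts $\Pr(X_Z=0,X_w=0)=1/4$.

(c) Let $P\subseteq Z\cup\{w\}$ be the parent set of $a$ in the restriction of $H$, and suppose that $P$ meets $Z$. For small $\epsilon>0$, use (3) with $\Pr(\beta=1)=\epsilon$ and the following choices:

- if $w\notin P$, take $\Pr(\alpha=1)=\epsilon$ and $\varphi=\alpha\oplus\beta$;
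- if $w\in P$, take $\Pr(\alpha=1)=1/2$ and $\varphi=(1-\alpha)\beta$.

Let $X_a=1$ with probability $1$ if $X_r=1$, and with probability $\epsilon^2$ if $X_r=0$. Otherwise let $X_a=0$. The resulting distribution $p$ is generated by $G$, and hence by $H$.

For $i=0,1$, let $x^i$ be the configuration $X_Z=0$, $X_w=X_r=i$, and put
$$q_i=\frac{p(x^i,\,X_a=1)}{p(X_a=1\mid x^i_P)}=p(x^i_P)\;p(x^i\mid x^i_P,\,X_a=1).$$
Let $\epsilon\to0$. If $w\notin P$, the first factor on the right tends to $1$. The second tends to $1/2$, since the two configurations have weights $(1-\epsilon)^2\epsilon^2$ and $\epsilon^2$. If $w\in P$, the first factor tends to $1/2$. The second is $1$ for $i=0$ and $\epsilon/(\epsilon+(1-\epsilon)\epsilon^2)$ for $i=1$. In both cases $q_0q_1\to1/4$.

In a system for $H$, the vertex $a$ has only private noise. Therefore $q_i$ is the probability that $x^i$ satisfies all the other equations when $X_a$ is set to $1$. Let $w^0,r^0$ be the outputs of $f_w,f_r$ at $X_Z=0$, $X_a=1$. They are independent, so
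$$q_i\le\Pr(w^0=i)\Pr(r^0=i).$$
Multiplying these bounds gives $q_0q_1\le1/16$, a contradiction. ∎

### 3.4. The Characterization

In Lemmas 5–8, $G$ and $H$ are equivalent LQM networks. The symbols $N$, $K$ and $\preceq$, and all obstructions, refer to $G$. By Lemma 3, adjacency and colliders may be read in either network. We also use the following consequence of (L1).

> **(P)** If all vertices on a path of bows are adjacent to $t$, then either all of them or none of them are siblings of $t$.

**Lemma 5.** *If $G$ is pruned, every bow $a\to b$ of $G$ is a bow of $H$ with the same direction.*

*Proof.* Induct on $b$ in a topological order of $G$. Since $a\not\preceq b$, there is an obstruction $(w;y_1,\dots,y_k=a)$, necessarily of type I. By induction its arrows are bows of $H$. Thus every nonempty initial segment of its path is a relay for $(w,b)$ in both networks.

By Lemma 4(b), some $y_i$ is a parent of $b$ in $H$. The same statement with the networks exchanged excludes $i<k$. Hence $a\to b$ in $H$.

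In $H$, the vertex $b$ points to the collider $y_1$ and is its descendant. So $b\leftrightarrow y_1$, and (P) gives $a\leftrightarrow b$. ∎

**Lemma 6.** *Let $G$ be pruned. Suppose that $a\leftrightarrow b$ in $G$ and that $a\to b$ is a plain arrow of $H$. Then either $a\preceq b$, or $b\preceq a$ and $G$ has a path $b\to x\to a$ of plain arrows.*

*Proof.* Suppose that $a\not\preceq b$, and take an obstruction $(x;y_1,\dots,y_k=a)$. Its path consists of bows of $H$ by Lemma 5. By (P) and acyclicity, every $y_i\to b$ is a plain arrow of $H$. Thus $y_1$ is not a collider between $x$ and $b$, and the obstruction has type II. So $b\to x\to y_1$ in $G$, with both arrows plain.

By (L1), $x$ is not a sibling of any $y_j$ in $G$. We show by induction that $x\to y_j$ in $G$ for every $j$. Suppose that $x\to y_j$ but that $x$ and $y_{j+1}$ are nonadjacent. Then $y_j$ is a collider between them, and $\{y_j,b\}$ is a relay in $H$. Its first vertex in $G$ is $b$, which is not a collider between them because $b\to x$ is plain. This contradicts Lemma 4(a). So $x$ and $y_{j+1}$ are adjacent, and acyclicity gives $x\to y_{j+1}$. We have obtained the plain path $b\to x\to a$.

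Now suppose that $b\not\preceq a$. Since $b$ is not a descendant of $a$ in $G$, there is an obstruction $(w;z_1,\dots,z_m=b)$ of type I. In $H$, Lemma 5 and (P) show that no $z_i$ is a sibling of $a$. As $z_1$ is a collider between $w$ and $a$, we have $a\to z_1$ in $H$. Thus all $z_i$ are descendants of $a$ in $H$.

The set $Z=\{z_1,\dots,z_m,x\}$ is a relay for $(w,a)$ in $G$ and contains a parent of $a$. Lemma 4(b) forces $x\to a$ in $H$. Then $x$ is first in $Z$ in $H$, so it is a collider between $w$ and $a$ by Lemma 4(a). This is impossible, because $x\to a$ is plain in $G$. ∎

**Lemma 7.** *If $G$ is reduced, every sibling pair of $G$ is a sibling pair of $H$.*

*Proof.* Call a sibling pair of $G$ *firm* if it is also one of $H$, and *loose* otherwise. Assuming that a loose pair exists, we construct a split of $G$.

Order $V$ linearly so as to extend the strict part of $\preceq$. Within each class of mutually related vertices, use a topological order of $H$. The words "earlier" and "later" refer to this linear order. By Lemma 6, the earlier end of a loose pair is $\preceq$ its later end. We have the following rule.

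> $(*)$ If $\{k,u\}$ is loose, $k$ is earlier than $u$, and $\{k,k'\}$ is firm, then $\{k',u\}$ is loose.

Indeed, $k'\in N[k]\subseteq N[u]$. If $\{k',u\}$ were firm, (L1) in $H$ would make $\{k,u\}$ firm.

Let $a$ be the latest vertex that is the earlier end of a loose pair. Let $D\neq\emptyset$ consist of the later vertices that form loose pairs with $a$. Let $B$ be the component of $a$ in the graph of firm pairs.

Every $k\in B$ forms a loose pair with every $d\in D$ and is no later than $a$. This follows by induction along firm paths from $a$: rule $(*)$ gives looseness, and the choice of $a$ prevents $d$ from being the earlier end.

Let $C$ consist of $B$ and all vertices $u$ that form a loose pair with some later vertex of $B$. Then $C\cap D=\emptyset$. For each $c\in C$ there is $k\in B$ with
$$c\preceq k\preceq d\qquad\text{for all }d\in D. \tag{4}$$

Suppose that $u\notin C$ is a sibling of $c$ in $G$. Then $u\in N[k]$, so $\{k,u\}$ is loose and $u$ is later than $k$. Apply $(*)$ along a firm path from $k$ to $a$. At each step $u$ remains the later end, since $u\notin C$. Hence $u\in D$. Thus $D$ is exactly the set of outside siblings of $C$.

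By (4), a split applies unless some vertex of $C$ is a descendant in $G$ of a vertex of $D$. In that case, Lemma 1(a) gives a path of bows between them. This path enters $C$ through a bow $d\to u$ with $d\in D$ and $u\in C$. The bow is also a bow of $H$, so $u\notin B$. There is therefore $k\in B$ such that $\{u,k\}$ is loose and $u\preceq k\preceq d$.

Now $d\in pa(u)\subseteq K(k)$. Since $\{d,k\}$ is loose, Lemma 5 shows that $d$ is not a parent of $k$ in $G$. Hence $d\preceq k$. The vertices $k$ and $d$ are mutually related, so $k$ precedes $d$ in the chosen topological order of $H$. As $d\to u$ in $H$, the loose pair $\{k,u\}$ is oriented $k\to u$ in $H$.

Lemma 6 leaves two possibilities. If $k\preceq u$, then $d\preceq u$, and $d\to u$ can be pruned. Otherwise $G$ has a plain path $u\to x\to k$. Then $x\in K(d)$ and $x$ is a proper descendant of $d$, so $x\leftrightarrow d\leftrightarrow u$ in $G$. By (L1), $u\to x$ is a bow. Both possibilities are contradictions.

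A split therefore applies, contrary to the assumption that $G$ is reduced. ∎

**Lemma 8.** *Let $G$ and $H$ both be reduced. If $a\to r$ in $G$ and $r\to a$ in $H$, then neither $a$ nor $r$ has a sibling.*

*Proof.* By Lemmas 5 and 7, the networks have the same siblings and bows. The reversed arrow is therefore plain. By symmetry, it suffices to obtain a contradiction when $r$ has a sibling.

Every sibling $s$ of $r$ is adjacent to $a$, since otherwise $r$ would be a collider between $a$ and $s$ in $G$ only. By (L1), $s$ and $a$ are joined by a plain arrow.

*Claim 1. Let $u\leftrightarrow r$. If $G$ contains $u\to r$, or contains a plain path $u\to x\to r$, then $u\preceq r$.*

Otherwise take an obstruction $(w;y_1,\dots,y_k=u)$, necessarily of type I. Its vertex set $Z=\{y_1,\dots,y_k\}$ is a relay for $(w,r)$ in both networks, and $a\notin Z\cup\{w,r\}$. The vertex $w$ is not a sibling of $a$, since $a$ would then be a collider between $w$ and $r$ in $H$ only. Lemma 4(c), with the networks exchanged, shows that $a$ has no parent in $Z$ in $G$. Hence $a\to y_i$ in $G$ for all $i$.

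We next show that some $y_i$ is an ancestor of $r$ in $H$. If $u\to r$ in $G$, this follows from Lemma 5. In the other case, $Z\cup\{x\}$ is a relay in $G$, and $x$ is not a collider between $w$ and $r$. By Lemma 4(a), $x$ is never first in this set in a topological order of $H$. So some $y_i$ is an ancestor of $x$ in $H$. By Lemma 4(b), $r$ has a parent in $Z\cup\{x\}$ in $H$, and the assertion follows.

Since $r\to a$ in $H$, acyclicity now gives $y_i\to a$ in $H$ for some $i$. Thus $Z\cup\{a\}$ is a relay in $H$. Its first vertex in $G$ is $a$, which is not a collider between $w$ and $r$. This contradicts Lemma 4(a) and proves Claim 1.

As $G$ is pruned, Claim 1 shows that no bow is directed into $r$.

*Claim 2. If $s\leftrightarrow r$ and $r\not\preceq s$, then $s\preceq r$ and $s$ is an ancestor of $r$ in $G$.*

The path of an obstruction to $r\preceq s$ consists of $r$ alone. If the obstruction has type II, apply Claim 1. If $s\to a$ in $G$, apply Claim 1 to $s\to a\to r$.

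In the remaining case, $a\to s$ is plain in $G$, and $r$ is a collider between $s$ and some $w$. Here $w\ne a$, since $a$ is adjacent to $s$. Then $\{r,a\}$ is a relay for $(w,s)$ in $H$. Its first vertex in $G$ is $a$, which is not a collider between $w$ and $s$. This contradicts Lemma 4(a) and proves Claim 2.

Let $A$ consist of the siblings of $r$ that are its ancestors in $G$, and let $D$ consist of its other siblings. For $s\in A$, Lemma 1(a) gives $r\not\preceq s$, because no bow enters $r$. So Claim 2 gives $s\preceq r$. For $d\in D$, Claim 2 gives $r\preceq d$. In particular, all siblings of vertices in $A$ lie in $N[r]$.

If $D=\emptyset$, then $r$ is the only outside sibling of $A$ and computes all of $A$, so $A$ can be split. If $D\ne\emptyset$, then $D$ is the set of outside siblings of $A\cup\{r\}$. No vertex of $D$ is an ancestor of this set, so by transitivity each computes all of it. Again a split applies. Both cases contradict the assumption that $G$ is reduced. ∎

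We can now prove the main result.

**Theorem 4.** *Fix any finite observed state spaces with at least two values each. The intrinsic factorization of an LQM network does not depend on the order of reductions. For any two LQM networks $G$ and $H$ on $V$,*
$$M(G)=M(H)\quad\Longleftrightarrow\quad\Phi(G)=\Phi(H).$$

*Proof.* By Lemma 2, we may assume that $G$ and $H$ are reduced.

Suppose that $\Phi(\bar G)=\Phi(\bar H)$. Every node of a DAG occurs in its intrinsic factorization, because the exponents of the marginals containing it sum to $1$. So the two full DAGs have the same nodes. They are equivalent by Theorem 3, and marginalizing gives $M(G)=M(H)$.

Conversely, suppose that $M(G)=M(H)$. By Lemma 7 and (L2), the hidden sets coincide. By Lemmas 3 and 5, the same pairs of observed vertices are joined by arrows. Thus $\bar G$ and $\bar H$ have the same skeleton.

Consider a v-structure $w\to y\leftarrow r$ of $\bar G$. If $y$ has a hidden parent, every arrow at $y$ keeps its direction in $\bar H$, by Lemma 8 and the equality of the hidden sets. Otherwise $w$ and $r$ are observed. If they are siblings, Lemma 8 again preserves both arrows. If they are not siblings, then $y$ is a collider between them. It remains one in $H$, and since it has no siblings, $w\to y\leftarrow r$ in $H$.

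By symmetry, the full DAGs have the same v-structures. Theorems 1 and 3 give $\Phi(\bar G)=\Phi(\bar H)$.

Applying this implication to two reductions of the same network proves independence of the order. ∎

A network without hidden variables is already reduced, so Theorem 4 contains Theorem 3.

**Corollary 1.** *Two LQM networks that generate the same distributions on binary variables generate the same distributions on all finite state spaces.*

## 4. AN APPLICATION TO COMPELLED EDGES AND HIDDEN CAUSES

### 4.1. The Motivation

An arrow of a DAG is *compelled* if it occurs in every equivalent DAG. With hidden variables, we also want to know which hidden common causes are unavoidable. In Example 1, the hidden cause of $a$ and $b$ in $G_4$ can be replaced by an arrow. The next result shows that the hidden cause of $b$ and $c$ cannot be removed within the class.

**Theorem 5.** *Let $R$ be a reduced LQM network.*

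(a) *Every equivalent LQM network contains all bows of $R$, and each hidden set of $R$ lies in one of its hidden sets.*

(b) *$R$ is equivalent to a network without hidden variables if and only if it has no hidden variables.*

(c) *The DAGs equivalent to $\bar R$ are exactly the full DAGs of the reduced LQM networks equivalent to $R$.*

*Proof.* Part (a) follows from Lemmas 5 and 7 and (L2), and it implies (b). One inclusion in (c) follows from Theorems 3 and 4. For the other, Theorem 2 allows us to consider a single covered reversal in $\bar R$.

If $h_F\to v$ were covered, then $h_F$ would be the only parent of $v$, and $\{v\}$ could be split. If an observed arrow $a\to b$ were covered and either end had a hidden parent, then $a\preceq b$, and the arrow could be pruned. So a covered arrow joins two observed vertices without siblings.

Reversing it gives an equivalent LQM network with the same hidden sets and bows. This network is reduced, since a further reduction would remove a bow or a sibling pair of $R$, contrary to (a). ∎

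### 4.2. The Algorithm

**ALGORITHM Identify-Compelled-Structure**

*Input:* an LQM network $G$.

1. Compute the sets $K(b)$ and the descendants of each vertex.
2. If an arrow can be pruned, delete it and return to step 1.
3. For each $c\in V$, start with $C=\{c\}$. While some outside sibling of $C$ fails to compute a member of $C$, add it to $C$. If the final set has an outside sibling, split it and return to step 1.
4. Call the resulting network $R$. Return $\Phi(\bar R)$, the hidden sets and bows of $R$, and the compelled arrows of $\bar R$.

The compelled arrows in step 4 can be found by a method for ordinary DAGs [1, 13].

**Theorem 6.** *The algorithm returns $\Phi(G)$. The returned hidden causes and bows are forced in every equivalent LQM network, in the sense of Theorem 5(a). The returned compelled arrows are exactly those common to the full DAGs of all equivalent reduced LQM networks.*

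*Proof.* Every split performed in step 3 is valid. Conversely, suppose that some set $C^*$ can be split, with outside siblings $D^*$. Start step 3 at a vertex of $C^*$.

Every vertex of $D^*$ computes all of $C^*$, so none is ever added and the growing set remains inside $C^*$. The final set still has the vertices of $D^*$ as outside siblings. Hence step 3 finds a split whenever one exists.

The algorithm therefore stops at a reduced network. The assertions follow from Lemma 2 and Theorems 4 and 5. ∎

### 4.3. The Complexity Analysis

Store the arrows and sibling pairs as Boolean matrices. One pass in topological order computes $K(b)$ in $O(n^2)$ time, so step 1 takes $O(n^3)$ time. Step 3 takes $O(n^2)$ time for each starting vertex.

There are $O(n^2)$ splits and $O(n^2)$ prunings between consecutive splits. The reduction thus takes $O(n^7)$ time on the matrices; we have not tried to optimize this bound.

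Each split increases the number of hidden sets by at most one, since $F\setminus C=D$ for every hidden set $F$ that meets $C$. Maintaining the hidden sets and carrying out step 4 therefore take polynomial time as well. By Theorem 4, equivalence of LQM networks is decidable in deterministic polynomial time, independently of the sizes of the state spaces.

## 5. CONCLUSION

After pruning and splitting, the intrinsic factorization is a complete invariant for the observed model of a locally quasi-Markovian network. It decides whether two networks impose the same equality and inequality constraints without deriving those constraints, and it displays the hidden causes that every equivalent network in the class must contain.

The proof uses (L2) to justify the reductions and (L1) to propagate sibling relations. A characterization without these two conditions is not obtained here.
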